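\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\B}{\mathcal B}
\renewcommand{\Pr}{\mathbb P}

\begin{document}

\title[The single-index representation of dynamic binary choice]{A Short Proof of the Single-Index Representation of Dynamic Binary Choice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Buchholz, Shum and Xu showed that a dynamic binary choice model with linear utilities and an unknown shock distribution is a static single-index model in regressors that can be recovered from the data. Their proof solves two Fredholm equations by resolvent kernels. We prove the same theorem by one subtraction, one conditional expectation and the Cauchy--Schwarz inequality. The argument needs no transition densities, ergodicity or second moments of the shocks. We also examine the identification and asymptotic normality results built on the theorem. Both need more than their listed assumptions, and we prove amended statements.

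\medskip\noindent
\textbf{Keywords:} Dynamic discrete choice, Single-index model, Semiparametric identification, Generated regressors

\medskip\noindent
\textbf{JEL:} C14, C25, C61
\end{abstract}

\maketitle

\section{Introduction}

In a dynamic discrete choice model the distribution of the utility shocks matters twice. It turns values into choice probabilities, and it enters the values themselves, because the agent expects to profit from future shocks. When the distribution is unknown, this second role seems to rule out the semiparametric methods developed for static choice. Buchholz, Shum and Xu (2016, BSX) showed that it does not. Their main result, Theorem 1, states that
\[
\Pr(Y=1\mid X)=F_\eta\big(m(X)^\intercal\theta\big),
\]
where $\theta$ collects the utility parameters, $F_\eta$ is the distribution function of the difference of the shocks, and $m$ depends only on the discount factor and the law of the observables.\footnote{All references to BSX, including the critical ones, are to the arXiv version. A revision appeared as Buchholz, Shum and Xu (2021); we have not compared its text.}

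This paper gives a short proof of that theorem, with the same assumptions and the same $m$. We work directly with the gap between the agent's cutoff and the index $m(X)^\intercal\theta$. Both involve an integral against the same bounded weight, so the utility terms cancel when we subtract. The conditional mean of the gap given the choice probability then satisfies a homogeneous equation, and Cauchy--Schwarz shows that it is zero. Section 2 sets up the model and Section 3.1 contains the whole proof.

BSX build two further theorems on the representation. Section 3.2 shows that their identification theorem fails as literally stated, and proves it under standard additional conditions. Section 4 shows that their rate conditions do not imply their limit theorem, and isolates the omitted term. The proof of the main theorem uses neither section.

\subsection{Literature}

The only earlier proof we know is that of BSX, which passes through four lemmas. Following Srisuma and Linton (2012), they solve the Bellman equation by a resolvent kernel, and obtain uniqueness from convergence of the transition densities to a stationary density. They rewrite the cutoff in terms of the quantile function of the shocks. They then introduce the densities of future choice probabilities and rearrange a double integral into a second Fredholm equation. Finally they solve that equation by iterated kernels, split the solution into basis solutions, and substitute back. We keep two of their ideas, the quantile substitution and conditioning on the choice probability. We do not solve for the value function or for the quantile function, and we introduce no densities.

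The other ingredients are classical. Writing continuation values as discounted sums along the observed process goes back to Hotz and Miller (1993) and Hotz, Miller, Sanders and Smith (1994). For finite state spaces, Norets and Tang (2014) use a system that is linear in the utilities and in quantiles and truncated means of the shocks. Our conditioning step is the balancing property of the propensity score (Rosenbaum and Rubin, 1983). That generated regressors can change an asymptotic variance is well known; see Hahn and Ridder (2013) and Mammen, Rothe and Schienle (2016).

\section{The Single-Agent Dynamic Binary Choice Model}

At each date $t\ge0$ an agent sees a state $X_t$ and shocks $\epsilon_t=(\epsilon_{0t},\epsilon_{1t})$, and takes an action $Y_t\in\{0,1\}$. Action $d$ pays $W_d(X_t)^\intercal\theta_d+\epsilon_{dt}$, where the functions $W_d$ are known. Put
\[
\theta=\begin{pmatrix}\theta_0\\ \theta_1\end{pmatrix},\qquad
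w_t=\begin{pmatrix}(1-Y_t)W_0(X_t)\\ Y_tW_1(X_t)\end{pmatrix},\qquad
\eta_t=\epsilon_{0t}-\epsilon_{1t}.
\]
The realized payoff is then
\begin{equation}\label{payoff}
u_t=w_t^\intercal\theta+\epsilon_{0t}-\eta_tY_t .
\end{equation}
The agent follows a stationary rule that maximizes the expectation of $\sum_t\beta^tu_t$, where $\beta\in(0,1)$ is known. The econometrician observes the process $(X_t,Y_t)$. We write $X,Y,\eta$ for $X_0,Y_0,\eta_0$. The lettered assumptions are those of BSX, in their order.

\begin{assumption}
The shock $\epsilon_t$ has a fixed distribution and is independent of $X_t$ and the history before $t$, taken jointly. Given the history through $t$, the law of $X_{t+1}$ is a fixed function of $(X_t,Y_t)$.
\end{assumption}

\begin{assumption}
$\E\big[\|W_d(X_s)\|\mid X\big]<\infty$ for $d=0,1$ and $s\ge1$.
\end{assumption}

\noindent
As is implicit in BSX, the expectations and discounted sums that define the model are taken to converge absolutely. That is, the shocks have finite means and $\sum_s\beta^s\E[\|w_s\|\mid X]<\infty$.

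For a random variable $Z$ determined by dates $s\ge1$, write
\[
\Delta Z=\E[Z\mid X,Y=1]-\E[Z\mid X,Y=0].
\]
By Assumption A, the future depends on the present only through $(X,Y)$. Hence $\Delta Z$ is the effect on the mean of $Z$ of taking action 1 rather than 0 today and acting optimally afterwards. The agent takes the action with the larger expected discounted payoff, so
\begin{equation}\label{cutoff}
Y=\one\{\eta\le\eta^*(X)\},\qquad
\eta^*(X)=W_1(X)^\intercal\theta_1-W_0(X)^\intercal\theta_0+\sum_{s\ge1}\beta^s\Delta u_s .
\end{equation}
This is the cutoff in equation (1) of BSX, with the value function replaced by its definition.

\section{Identification}

\subsection{The single-index representation}

Let $p(x)=\Pr(Y=1\mid X=x)=F_\eta(\eta^*(x))$ and $p_s=p(X_s)$. Let $Q$ be the quantile function of $\eta$.

\begin{assumption}
The distribution of $\eta$ is continuous and has support $\mathbb R$.
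\end{assumption}

\noindent
Thus $0<p(X)<1$ and $\eta^*(X)=Q(p(X))$.

\begin{assumption}
The distribution of $p(X)$ is continuous, and its support is an interval $I=[\underline p,\overline p]$.
\end{assumption}

\noindent
As in BSX, the state stays in its support, so $p_s\in I$ at all dates, and conditioning on $p(X)=p$ is defined for $p\in I$ through a law of $X$ carried by $\{x:p(x)=p\}$. It is enough to have this for Lebesgue-almost every $p$, and identities on $I$ are understood in that sense.

We now define the regressors of BSX. Let $\Delta_p$ be the analogue of $\Delta$ that conditions on $p(X)=p$ in place of $X$, and put
\[
\phi(X)=\begin{pmatrix}-W_0(X)\\ W_1(X)\end{pmatrix}+\sum_{s\ge1}\beta^s\Delta w_s,
\qquad z(p)=\E[\phi(X)\mid p(X)=p].
\]
Their construction integrates $z$ over $I$, so we take $z$ to be integrable there. This is automatic when the $W_d$ are bounded. The vector functions $\B$ and $m$ are defined by\footnote{Equation \eqref{B} is equation (11) of BSX, in the form given in their Section 4. We use this defining equation rather than the series in their Lemma 4, whose alternating signs are a slip. The correct series appears at the end of our proof.}
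\begin{align}
\B(p)&=z(p)-\sum_{s\ge1}\beta^s\,\Delta_p\int_{\underline p}^{p_s}\B(\tau)\,d\tau,\qquad p\in I,\label{B}\\
m(X)&=\phi(X)-\sum_{s\ge1}\beta^s\,\Delta\int_{\underline p}^{p_s}\B(\tau)\,d\tau.\label{m}
\end{align}
These equations involve only $\beta$ and the law of the observables. So does the last assumption.

\begin{assumption}
With $\Pi(\tau,p)=\sum_{s\ge1}\beta^{s-1}\Delta_p\one\{p_s\le\tau\}$,
\[
\rho^2\equiv\beta^2\int_I\int_I\Pi(\tau,p)^2\,d\tau\,dp<1 .
\]
\end{assumption}

\begin{theorem}[BSX, Theorem 1]\label{main}
Under Assumptions A--E, equation \eqref{B} has exactly one integrable solution $\B$. It satisfies $Q=\B^\intercal\theta$ on $I$, and
\[
\Pr(Y=1\mid X)=F_\eta\big(m(X)^\intercal\theta\big).
\]
\end{theorem}

\begin{proof}
Let $\B$ be any integrable solution of \eqref{B}; we exhibit one at the end. Put $e=Q-\B^\intercal\theta$, which is integrable on $I$ because $\int_0^1|Q|=\E|\eta|$. The weight
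\[
H(\tau,X)=\sum_{s\ge1}\beta^s\Delta\one\{\tau<p_s\}
\]
is bounded by $\beta/(1-\beta)$ in absolute value. It vanishes for $\tau\notin I$, where the indicators are constant.

\emph{Subtract.} For $s\ge1$ the shock $\epsilon_s$ is independent of $(X,Y,X_s)$. Hence $\Delta\epsilon_{0s}=0$ and, substituting $\eta_s=Q(\tau)$,
\[
\E[\eta_sY_s\mid X,Y,X_s]=\int_0^1Q(\tau)\one\{\tau<p_s\}\,d\tau .
\]
By Fubini's theorem, \eqref{payoff}--\eqref{cutoff} and \eqref{m} become
\[
\eta^*(X)=\phi(X)^\intercal\theta-\int_IQ(\tau)H(\tau,X)\,d\tau,\qquad
m(X)=\phi(X)-\int_I\B(\tau)H(\tau,X)\,d\tau .
\]
Therefore
\begin{equation}\label{gap}
\eta^*(X)-m(X)^\intercal\theta=-\int_Ie(\tau)H(\tau,X)\,d\tau .
\end{equation}

\emph{Condition.} Given $p(X)=p$, the action $Y$ is Bernoulli$(p)$ whatever $X$ is, so it is independent of $X$. Thus $\E[\Delta Z\mid p(X)=p]=\Delta_pZ$ for bounded $Z$. It follows that the conditional means of $\eta^*(X)$, $m(X)$ and $H(\tau,X)$ are $Q(p)$, $\B(p)$ and $-\beta\Pi(\tau,p)$, respectively. So \eqref{gap} gives
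\begin{equation}\label{hom}
e(p)=\beta\int_I\Pi(\tau,p)e(\tau)\,d\tau\equiv(\Gamma e)(p).
\end{equation}

\emph{Apply Cauchy--Schwarz.} Since $\Pi$ is bounded, $\Gamma$ maps integrable functions to bounded ones, and so $e\in L^2(I)$. Cauchy--Schwarz gives $\|\Gamma b\|_2\le\rho\|b\|_2$ for every $b\in L^2(I)$. As $\rho<1$, \eqref{hom} forces $e=0$. Then \eqref{gap} says that $\eta^*(X)=m(X)^\intercal\theta$, which is the representation.

Finally, \eqref{B} reads $\B=z+\Gamma\B$ by Fubini's theorem. The two properties of $\Gamma$ just noted show that $\sum_{n\ge0}\Gamma^nz$ converges to an integrable solution, and that the difference of two integrable solutions is zero.
\end{proof}

The proof gives a little more: Assumption C can be dropped, with ties resolved as in \eqref{cutoff}. The formula $\E[\eta\one\{\eta\le c\}]=\int_0^{F_\eta(c)}Q$ holds for every integrable $\eta$, and Assumption D gives $0<p(X)<1$ almost surely. Moreover, $F_\eta(c)=p\in(0,1)$ implies $Q(p)\le c\le Q(p+)$. Hence $\eta^*=Q(p)$ on $\{x:p(x)=p\}$ for all but countably many $p$, which is all the conditioning step needs.

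\subsection{Identification of the utility parameters}

Theorem 2 of BSX asserts that $\theta$ is point identified once two more assumptions are added. Superscripts in parentheses denote coordinates.

\begin{assumption}
Given the other coordinates of $m(X)$, the first has a density and is supported on an interval. The matrix $\E[m(X)m(X)^\intercal]$ is invertible.
\end{assumption}

\begin{assumption}
$\|\theta\|=1$.
\end{assumption}

These are not quite enough. Let the states be independent and uniform on $[0,1]^2$, whatever the actions. Take $W_0(x)=-x^{(1)}$ and $W_1(x)=(x^{(2)},(x^{(2)})^3)^\intercal$. Today's action has no effect on the future, so $\Pi=0$ and $m(x)=(x^{(1)},x^{(2)},(x^{(2)})^3)^\intercal$. For $a,b>0$ with $a^2+b^2=1$, let
\[
\theta=(0,a,b)^\intercal,\qquad \eta=aN+bN^3,\qquad N\text{ standard normal}.
\]
Assumptions A--G hold, but $p(x)=\Pr(N\le x^{(2)})$ for every $(a,b)$. All these structures generate the same data.

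The example fails because the coordinate singled out in Assumption F has a zero coefficient. Under the customary conditions for index models (Ichimura, 1993; Horowitz, 2009), the customary differentiation argument applies. It is given in the appendix.

\begin{theorem}\label{ident}
Consider the structures that satisfy Assumptions A--G and in which $\eta$ has a positive continuous density. Within this class, $\theta$ is point identified whenever $\theta^{(1)}\ne0$ and $\operatorname{Var}(m(X))$ is nonsingular.
\end{theorem}

\section{Semiparametric Estimation}

Let $k$ be the dimension of $\theta$. BSX insert a first-stage estimate $\hat m$ into the average derivative estimator of Powell, Stock and Stoker (1989):\footnote{BSX print $Y_s$ in place of $Y_t$. Since $\nabla K$ is odd, this reverses the sign. We use the sign of Powell, Stock and Stoker.}
\[
\hat\theta=-\frac{2}{T(T-1)}\sum_{t=1}^T\sum_{s\ne t}\frac1{h^{k+1}}\nabla K\Big(\frac{\hat m(X_t)-\hat m(X_s)}{h}\Big)Y_t .
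\]
Here $K$ is a symmetric kernel of order $P=\lceil(k+3)/2\rceil$, and $h=T^{-1/\gamma}$ with $k+2<\gamma<2P$. Let $\tilde\theta$ be the same statistic computed from the true $m$.

Theorem 3 of BSX asserts that $\sqrt T(\hat\theta-\lambda\theta)\to N(0,\Sigma)$ in distribution. The constants $\lambda>0$ and $\Sigma$ are those of $\tilde\theta$ and do not depend on the first stage. The proof uses only the following properties of $\hat m$:
\begin{enumerate}
\item[(i)] $\E\|\hat m(X)-m(X)\|^2=o(T^{-1/2}h^3)$;
\item[(ii)] $\E\big\|\E[\hat m(X)\mid X]-m(X)\big\|=o(T^{-1/2}h^2)$;
\item[(iii)] deleting one observation changes $\hat m(X_t)$ by $o_p(T^{-1/2}h^2)$.
\end{enumerate}

\begin{proposition}\label{counter}
Conditions (i)--(iii) do not imply that $\sqrt T(\hat\theta-\lambda\theta)\to N(0,\Sigma)$, even with independent observations and infinitely differentiable densities and kernel.
\end{proposition}

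\noindent
The counterexample uses an artificial first stage, not the kernel estimator of BSX. It shows that no proof from (i)--(iii) can succeed. First-stage errors at different points are computed from the same sample, and the resulting covariances can be of order $1/T$, whereas the appendix of BSX treats them as $o(1/T)$.

The omitted term is easy to display when the sample is split.

\begin{proposition}\label{expansion}
Let the observations be i.i.d.\ and let $m(X)$ have a bounded density. Let $K$ be symmetric, compactly supported and three times continuously differentiable, and let $h\to0$ and $Th^k\to\infty$. Suppose that $\hat m$ comes from an independent sample, satisfies (i), and that $\delta=\hat m-m$ has $\|\delta\|_\infty=o_p(h^2)$. Then
\[
\hat\theta=\tilde\theta+\int A_h(x)\delta(x)\,dF_X(x)+o_p(T^{-1/2}),
\]
where
\[
A_h(x)=-\frac{2}{h^{k+2}}\,\E\Big[\nabla^2K\Big(\frac{m(x)-m(X)}h\Big)\{p(x)-p(X)\}\Big].
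\]
\end{proposition}

\noindent
In this setting $\hat\theta-\tilde\theta=o_p(T^{-1/2})$ exactly when the integral is $o_p(T^{-1/2})$. Condition (ii) controls only the mean of the integral. We do not derive the limit law when both stages use a single Markov sample.

\section{Conclusions}

The single-index representation of BSX holds because the agent's cutoff and the proposed index have the same linear form, with $Q$ in one and $\B^\intercal\theta$ in the other. Conditioning their difference on the choice probability gives a homogeneous equation, and Assumption E leaves it only the zero solution. Identification of $\theta$ follows under the usual conditions for index models. Inference on $\theta$ must in general account for the estimation of $m$.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{ident}}

Let another structure in the class, with parameter $\bar\theta$ and quantile function $\bar Q$, generate the same data. It has the same $p$ and $m$. By Theorem \ref{main},
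\[
m(X)^\intercal\bar\theta=g\big(m(X)^\intercal\theta\big)\quad\text{almost surely},
\]
where $g=\bar Q\circ F_\eta$ is increasing and continuously differentiable. Condition on all coordinates of $m(X)$ but the first. By Assumption F and continuity, the identity holds throughout the interval that supports the first coordinate. Differentiating gives $\bar\theta^{(1)}=\theta^{(1)}g'(m(X)^\intercal\theta)$ almost surely.

The continuous function $g'$ therefore equals a constant $c\ge0$ on the support of $m(X)^\intercal\theta=Q(p(X))$. This support is an interval by Assumptions C and D, so $g$ is affine on it, and $m(X)^\intercal(\bar\theta-c\theta)$ is almost surely constant. Since $\operatorname{Var}(m(X))$ is nonsingular, $\bar\theta=c\theta$. Assumption G gives $c=1$. \qed

\subsection{Proof of Proposition \ref{counter}}

Take $k=4$, $h=T^{-1/7}$, and a smooth radial kernel of order four supported on the unit ball. Let the states be i.i.d.\ in $\mathbb R^4$, whatever the actions, with a smooth density supported on the unit ball. Let $\eta$ be logistic and $\|\theta\|=1$, and take $W_0(x)=-x^{(1)}$ and $W_1(x)=(x^{(2)},x^{(3)},x^{(4)})^\intercal$. Then $m(x)=x$ and the observations are i.i.d.

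Choose a bounded function $a$ such that $a(X)$ has mean zero and variance one, and put $\alpha_T=T^{-1}\sum_ta(X_t)$. Let $R(\alpha)$ be the rotation by angle $\alpha$ in a fixed plane containing $\theta$. For a constant $c\ge0$, set
\[
\hat m(x)=R(c\alpha_T)\,x .
\]
Both $\E[\alpha_T\mid X_t]$ and $\E[\alpha_T^2\mid X_t]$ are uniformly $O(1/T)$, and deleting an observation changes $\alpha_T$ by $O(1/T)$. Since $R$ has bounded first and second derivatives, the three quantities in (i)--(iii) are $O(1/T)$. The required rates are $o(T^{-13/14})$ and $o(T^{-11/14})$, so the conditions hold for every $c$.

A radial kernel satisfies $\nabla K(Rv)=R\nabla K(v)$ for every rotation $R$. Hence, exactly,
\[
\hat\theta=R(c\alpha_T)\,\tilde\theta .
\]
Suppose the asserted limit held for every $c$, including $c=0$, where $\hat\theta=\tilde\theta$. By the triangle inequality there would be an $M$, not depending on $c$, with
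\[
\limsup_{T\to\infty}\Pr\big(\sqrt T\|\hat\theta-\tilde\theta\|>M\big)\le\tfrac12 .
\]
But $\tilde\theta\to\lambda\theta$ in probability, so $\sqrt T\|\hat\theta-\tilde\theta\|=c\lambda|\sqrt T\alpha_T|+o_p(1)$. This converges in distribution to $c\lambda|N(0,1)|$, a contradiction for large $c$. \qed

\subsection{Proof of Proposition \ref{expansion}}

Condition on $\hat m$. We may assume $\|\delta\|_\infty\le h$, an event whose probability tends to one. Write $L(v)=h^{-k-1}\nabla K(v/h)$, $m_t=m(X_t)$ and $\delta_t=\delta(X_t)$, and let $C$ denote a generic constant. Since $L$ is odd, $\hat\theta-\tilde\theta$ is the average over pairs $t<s$ of the symmetric kernel
\[
d_{ts}=-(Y_t-Y_s)\{L(m_t-m_s+\delta_t-\delta_s)-L(m_t-m_s)\}.
\]
Put $J_{ts}=\one\{\|m_t-m_s\|\le Ch\}$. Then $\|d_{ts}\|\le Ch^{-k-2}\|\delta\|_\infty J_{ts}$ and $\E[J_{ts}\mid X_t,Y_t]\le Ch^k$. By the variance formula for $U$-statistics (Hoeffding, 1948), the sum of the variances of the coordinates of $\hat\theta-\tilde\theta$ is at most
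\[
\frac4T\,\E\big\|\E[d_{12}\mid X_1,Y_1]\big\|^2+\frac{2\,\E\|d_{12}\|^2}{T(T-1)}
\le \frac{C\|\delta\|_\infty^2}{h^4}\Big(\frac1T+\frac1{T^2h^k}\Big)=o_p(1/T).
\]
It remains to compute the mean. By Taylor's theorem,
\[
d_{12}=-(Y_1-Y_2)\nabla L(m_1-m_2)(\delta_1-\delta_2)+O\big(h^{-k-3}(\|\delta_1\|^2+\|\delta_2\|^2)J_{12}\big).
\]
Because $\nabla L$ is even, the first term has mean $\int A_h\delta\,dF_X$. The remainder has mean $O(h^{-3}\int\|\delta\|^2dF_X)$, which is $o_p(T^{-1/2})$ by (i). \qed

\end{document}
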